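# Sharp Rates for Denoising Piecewise-Polynomial Images with Tame Weakly Convex Regularizers of Fixed Receptive Field

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the worst-case error of a variational denoiser depends on the weak-convexity modulus $\rho$ of its regularizer when the receptive field is fixed. The images have $d$ pixels on a $\nu$-dimensional grid and at most $\varepsilon d$ nonzero finite differences of order $m>\nu/2$. The noise is white and Gaussian. Consider any tame regularizer (for instance, a spline or ReLU network) whose receptive field has side $K$. If $\varepsilon d$ exceeds a constant multiple of $K^\nu$, then every rule that selects a critical point of the energy has a normalized worst-case error of order at least $K^{-\nu}(\varepsilon/(1+\rho)^2)^{\nu/(2m)}+\varepsilon\log(\mathrm e/\varepsilon)$. The global minimizers of an explicit ridge model attain this rate up to the factor $K^{-\nu}$. For piecewise-affine 2D images and fixed $K\ge3$, the best rate of such a convex energy is therefore $\sqrt\varepsilon$, which a convex regularizer already achieves. The general lower bound uses images of unbounded contrast. For convolutional weakly convex ridge regularizers with zero-mean filters, we also prove the $\sqrt\varepsilon$ bound with a contrast that is polynomial in $1/\varepsilon$.

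## 1 Introduction

Learned regularizers for image reconstruction are usually trained on a denoising task. There, an image $\theta\in\mathbb R^d$ is observed as
$$y=\theta+\sigma n,\qquad n\sim\mathcal N(0,\mathrm I),$$
and is estimated by a minimizer, or at least a critical point, of the energy
$$\mathcal J(x)=\tfrac12\|x-y\|^2+R(x).\tag{1}$$
Two properties make this approach practical. If $R$ is built from small filters, then it is cheap to evaluate. If $R$ is 1-weakly convex, then $\mathcal J$ is convex. In this work, we quantify the accuracy that is lost by asking for both.

### 1.1 Convex Energies with Small Filters

The use of a non-convex regularizer within a convex energy goes back to Blake and Zisserman [3]; see [12] for a version of total variation (TV) of this type. Goujon, Neumayer, and Unser [8] learn such a regularizer in the form
$$R(x)=\sum_j\psi_j\bigl((Wx)_j\bigr),\qquad \|W\|\le1,\quad\psi_j''\ge-1,\tag{2}$$
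where $W$ is a bank of zero-mean filters and the profiles $\psi_j$ are quadratic splines. Their weakly-convex-ridge-regularizer neural network (WCRR-NN) gains about 0.6 dB over its convex counterpart and matches the unconstrained field of experts of [5]. Deep [13] and volumetric [16] variants have followed.

In [8], the modulus constraint is active after training, more channels eventually stop helping, and a weakly convex version of TV barely improves on TV. This raises two questions. How much could a better architecture gain with the same receptive field and modulus? How much could be gained by raising the modulus?

### 1.2 Known Limits of Variational Denoisers

**Total Variation and Trend Filtering.** The closest result to ours is due to Fan and Guan [7]. For signals with $d$ samples and $k\ge2$ jumps, they show that TV with any fixed weight has a worst-case risk of at least $c\sigma^2\sqrt{kd}/(\log d)^5$, while an $\ell_0$ penalty achieves $C\sigma^2k\log(\mathrm ed/k)$. The conflict behind their bound is also the starting point of ours: a strong penalty damages short segments, and a weak one leaves noise in flat regions. Faster rates hold when the segments are long [9]. For piecewise-constant images in two or more dimensions, TV is nearly minimax [10], and its risk on regular square partitions is known up to logarithms [17]. All these results concern specific penalties.

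**Classes of Penalties.** Zhang, Wainwright, and Jordan [18] construct a regression design for which every symmetric, monotone, coordinate-separable penalty has a poor local minimum. For non-convex penalties, this does not constrain the global minimum. Barriers for convex penalties under random designs are given in [4, 14].

To our knowledge, no earlier bound covers all learned filters and profiles of a given size, or identifies the role of the modulus.

### 1.3 Outline and Main Contributions

The setting and the main result (Theorem 2.3) are given in Section 2. We consider images with at most $k=\varepsilon d$ nonzero differences of order $m>\nu/2$ in dimension $\nu$. Errors are per pixel and relative to $\sigma^2$.

- **Lower bound:** In Section 3, we show that every tame $\rho$-weakly convex regularizer with a receptive field of side $K$ has a worst-case error of at least $cK^{-\nu}(\varepsilon/(1+\rho)^2)^{\nu/(2m)}$, provided that $k\ge CK^\nu$. Width and depth are arbitrary, and the bound applies to global minimizers. For $\nu=m=1$, it extends the bound of [7] from TV to this whole class and removes the logarithms.
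- **Matching construction:** In Section 4, we design a ridge regularizer that attains the optimal order in both $\varepsilon$ and $\rho$ for each fixed $K\ge m+1$. It is convex if $\rho\le1$.
- **Bounded contrast:** The argument of Section 3 uses arbitrarily large polynomial backgrounds. In Section 5, we avoid them for WCRR-NNs on piecewise-affine 2D images.

## 2 Local Weakly Convex Regularizers

Images are defined on $\Omega=\{1,\dots,N\}^\nu$, where $N$ is a power of two and $d=N^\nu$. We fix an integer $m>\nu/2$. Unless stated otherwise, the positive constants $c,C,C_0,\dots$ depend only on $m$ and $\nu$, and $\|\cdot\|$ is the Euclidean or spectral norm.

**Definition 2.1.** A function $R\colon\mathbb R^d\to\mathbb R$ is

i) *$\rho$-weakly convex* if $R+\frac\rho2\|\cdot\|^2$ is convex;

ii) *$K$-local* if $R(x+u+v)+R(x)=R(x+u)+R(x+v)$ whenever the supports of $u$ and $v$ are at $\ell_\infty$-distance at least $K$;

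iii) *tame* if it is definable in an o-minimal expansion of the real field.

We use two facts about tameness [15]. A bounded definable function on $\mathbb R$ has a limit at $+\infty$, and the pointwise limit of a definable family is definable.

**Remark 2.2.** A sum of terms that each depend on a cube of side $K$ is $K$-local. The terms may be deep networks and may vary with the position. Semi-algebraic functions are tame, which covers spline and ReLU networks. In particular, a WCRR-NN with $(K\times K)$ filters and any number of channels is tame, $K$-local, and 1-weakly convex.

For a $\rho$-weakly convex $R$, we set $\partial R(x)=\partial(R+\frac\rho2\|\cdot\|^2)(x)-\rho x$. Then,
$$\langle g-g',x-x'\rangle\ge-\rho\|x-x'\|^2\qquad\text{for } g\in\partial R(x),\ g'\in\partial R(x').\tag{3}$$
A *denoiser of $R$* is any measurable map $\hat x$ that selects a critical point of (1), in the sense that $y-\hat x(y)\in\partial R(\hat x(y))$.

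Let the matrix $L$ collect all forward differences $\mathrm D^\alpha x[i]$ with $|\alpha|=m$ whose stencil lies in $\Omega$. Its entries are integers and $\|L\|\le C$. Each pixel is involved in at most $\kappa=\sum_{|\alpha|=m}\prod_l(\alpha_l+1)$ rows. For an integer $1\le k\le d$, we consider
$$\Theta_k=\{\theta\in\mathbb R^d:\|L\theta\|_0\le k\},\qquad\varepsilon=k/d.$$
This is the usual model of piecewise-polynomial images with edge density $\varepsilon$. It contains every image with at most $k/\kappa$ nonzero pixels. It is also invariant under the addition of elements of $\mathcal P$, the space of polynomials of total degree less than $m$. Performance is measured by
$$\mathrm{MSE}(\hat x)=\sup_{\theta\in\Theta_k}\frac{\mathbb E\|\hat x(\theta+\sigma n)-\theta\|^2}{\sigma^2d}.$$
The regularizer may be tuned to $\sigma$, $k$, and $N$, but it does not depend on $y$.

**Theorem 2.3.** *Let $m>\nu/2$, $\rho\ge0$, and $1\le k\le d$.*

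*i) If $k\ge\kappa K^\nu$, then every denoiser $\hat x$ of a tame, $K$-local, $\rho$-weakly convex regularizer satisfies*
$$\mathrm{MSE}(\hat x)\ge c\left[\frac1{K^\nu}\Bigl(\frac{\varepsilon}{(1+\rho)^2}\Bigr)^{\frac{\nu}{2m}}+\varepsilon\log\frac{\mathrm e}{\varepsilon}\right].$$

*ii) There is an even quadratic spline $\psi$ with affine extensions such that $R(x)=\sum_j\psi((Lx)_j)$ is $\rho$-weakly convex and every measurable selection $\hat x$ of global minimizers of (1) satisfies*
$$\mathrm{MSE}(\hat x)\le C\left[\Bigl(\frac{\varepsilon}{(1+\rho)^2}\Bigr)^{\frac{\nu}{2m}}+\varepsilon\log\frac{\mathrm e}{\varepsilon}\right].$$
*This $R$ is tame and $(m+1)$-local. It is convex if $\rho\le1$.*

For piecewise-affine 2D images ($\nu=m=2$), fixed $K\ge3$, and $k\ge\kappa K^2$, the best error within this class is thus of order
$$\frac{\sqrt\varepsilon}{1+\rho}+\varepsilon\log\frac{\mathrm e}\varepsilon .$$
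The step from $\rho=0$ to $\rho=1$ gains at most a constant factor, whatever the architecture. Measured in decibels, a convex energy achieves asymptotically half of the optimal noise reduction as $\varepsilon\to0$. The minimax rate $\varepsilon\log(\mathrm e/\varepsilon)$ is reached exactly when $1+\rho$ is at least of order $\varepsilon^{-1/2}/\log(\mathrm e/\varepsilon)$.

The substitution $R\mapsto\sigma^{-2}R(\sigma\,\cdot)$ preserves the properties in Definition 2.1. Hence, we set $\sigma=1$ in all proofs.

## 3 A Lower Bound for Generic Local Regularizers

The proof of Theorem 2.3 i) has three steps. First, we reduce to regularizers whose gradient ignores polynomials. Next, we show that the preservation of small details bounds the local variations of this gradient. Finally, we show that such a gradient cannot absorb the low frequencies of the noise.

### 3.1 Reduction to Polynomial-Invariant Regularizers

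We replace the risk by a quantity that is stable under limits. With $\operatorname{gph}\partial R=\{(x,g):g\in\partial R(x)\}$, let
$$\delta_R(\theta,n)=\operatorname{dist}\bigl((\theta,n),\operatorname{gph}\partial R\bigr),\qquad r_R(\theta)=\mathbb E\,\delta_R(\theta,n)^2 .$$
If $x=\hat x(\theta+n)$, then $(x,\theta+n-x)$ lies in the graph. Therefore,
$$r_R(\theta)\le2\,\mathbb E\|\hat x(\theta+n)-\theta\|^2.\tag{4}$$

**Lemma 3.1.** *If $\rho$-weakly convex functions $R_l$ converge pointwise to a finite $R$, then $r_{R_l}\to r_R$ uniformly on bounded sets.*

*Proof.* The convex functions $R_l+\frac\rho2\|\cdot\|^2$ converge epigraphically. By Attouch's theorem, the graphs of their subdifferentials converge, so that $\delta_{R_l}\to\delta_R$ pointwise [11, Theorems 7.17 and 12.35, Corollary 4.7]. These distances are 1-Lipschitz, and dominated convergence gives $r_{R_l}\to r_R$ pointwise. Since each $\sqrt{r_{R_l}}$ is 1-Lipschitz, the convergence is uniform on bounded sets. ∎

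The next reduction is in the spirit of the Hunt–Stein theorem. Since an average of denoisers need not come from a local regularizer, we take limits instead of averages.

**Lemma 3.2.** *Let $k\ge\kappa$, and let $R$ be tame, $K$-local, and $\rho$-weakly convex with $r_R\le r$ on $\Theta_k$. Then, there is a function $\bar R$ with the same four properties such that*
$$x\mapsto\bar R(x+p)-\bar R(x)\ \text{ is constant for every }p\in\mathcal P.\tag{5}$$

*Proof.* Fix $p\in\mathcal P$ and set $R_h(x)=R(x+hp)-R(hp)$ for $h\in\mathbb R$. For $\theta\in\Theta_k$, we have that $r_{R_h}(\theta)=r_R(\theta+hp)\le r$ and, hence, $\delta_{R_h}(\theta,0)\le\beta:=\sqrt r+\sqrt d$.

We first bound the subgradients of $R_h$. Let $\|x\|\le s$ and $g\in\partial R_h(x)$. Let $\theta\in\Theta_k$ be a single-pixel image of norm $2\sqrt d(s+\beta)$, with the position and sign of an entry of $g$ of largest magnitude. Then, $\langle g,\theta\rangle\ge2(s+\beta)\|g\|$. Choose $(x',g')\in\operatorname{gph}\partial R_h$ within distance $\beta$ of $(\theta,0)$. By (3),
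$$(s+\beta)\|g\|\le\langle g,x'-x\rangle\le\beta\|x'-x\|+\rho\|x'-x\|^2 .$$
As $\|x'-x\|\le(2\sqrt d+1)(s+\beta)$, this bounds $\|g\|$ independently of $h$.

Since $R_h(0)=0$, the definable function $h\mapsto R_h(x)$ is bounded for each $x$. It therefore has a limit $R'(x)$ as $h\to+\infty$. The function $R'$ is tame, $K$-local, and $\rho$-weakly convex, and Lemma 3.1 gives $r_{R'}\le r$ on $\Theta_k$. The identity $R_h(x+tp)=R_{h+t}(x)+R_h(tp)$ yields
$$R'(x+tp)=R'(x)+R'(tp)\qquad\text{for all }t\in\mathbb R.$$
Moreover, if $R(\cdot+p')-R$ is constant for some $p'$, then so is $R'(\cdot+p')-R'$. We obtain $\bar R$ by repeating the construction for each element of a basis of $\mathcal P$. ∎

### 3.2 Small Details Bound the Gradient

In this subsection, $R$ is continuously differentiable, $K$-local, and $\rho$-weakly convex, and $T=\nabla R$.

We partition $\Omega$ into $M=\lceil N/K\rceil^\nu$ *cells*. These are cubes of side $K$, possibly truncated at the upper boundary. We write $|Q-Q'|$ for the $\ell_\infty$-distance between the indices of two cells, $x_Q$ for the restriction of $x$ to $Q$, and $\|x\|_{\rm cell}=\max_Q\|x_Q\|$. By locality, $T_Q(x)$ depends only on the cells $Q'$ with $|Q'-Q|\le1$. The local oscillation
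$$\omega_Q(t)=\max\bigl\{\|T_Q(u)-T_Q(u')\|:\ \|u\|_{\rm cell}\le t,\ \|u'\|_{\rm cell}\le t\bigr\}$$
is continuous and nondecreasing in $t$. The key estimate states that a large oscillation produces a detail that is poorly restored.

**Lemma 3.3.** *There are constants $A$ and $C_0$ such that the following holds with $\Lambda=C_0(1+\rho)$. Let $\mathcal F$ be a family of cells at mutual distance at least 7. Assume that each $Q\in\mathcal F$ has a radius $t_Q>0$ with*
$$\omega_Q(t_Q)\ge\Lambda t_Q\qquad\text{and}\qquad\omega_{Q'}(t_Q)\le4\,\omega_Q(t_Q)\ \text{ for }|Q'-Q|\le2.\tag{6}$$
*Then, some image $\theta$ supported on $\mathcal F$, with $\|\theta_Q\|=At_Q$, satisfies*
$$\sum_{Q\in\mathcal F}t_Q^2\le3\bigl(r_R(\theta)+r_R(-\theta)+r_R(0)\bigr).$$

*Proof.* Set $A=16\cdot5^\nu+1$, $\omega_Q=\omega_Q(t_Q)$, and $S=\sum_{Q\in\mathcal F}t_Q^2$. Let $u^{Q,+},u^{Q,-}$ attain the maximum that defines $\omega_Q$, and put
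$$\theta_Q=\frac{At_Q}{\omega_Q}\bigl(T_Q(u^{Q,+})-T_Q(u^{Q,-})\bigr).$$
Fix $n$. For $s\in\{+,-,0\}$, let $(x^s,T(x^s))$ be a point of the graph closest to $(s\theta,n)$. We write
$$e^s=x^s-s\theta,\qquad f^s=T(x^s)-n,\qquad\mathcal E=\sum_s\bigl(\|e^s\|^2+\|f^s\|^2\bigr).$$
It suffices to prove that $S\le3\mathcal E$ and to take expectations.

Call $Q\in\mathcal F$ *good* if $\|e^s_{Q'}\|\le t_Q$ for all $s$ and all $|Q'-Q|\le3$. These neighborhoods are disjoint, so that $\sum_{\rm good}t_Q^2\ge S-\mathcal E$. Define $z^\pm$ to be $u^{Q,\pm}$ on the cells within distance 1 of each good $Q$, and $x^0=e^0$ elsewhere. Let $g^\pm=T(z^\pm)-T(x^0)$.

By locality, $g^\pm$ vanishes except on the cells $Q'$ within distance 2 of a good $Q$. On all the cells on which such a $T_{Q'}$ depends, both $z^\pm$ and $x^0$ have norm at most $t_Q$. Thus, (6) gives $\|g^\pm_{Q'}\|\le4\omega_Q$. We also have that $\|(e^\pm-z^\pm)_{Q'}\|\le2t_Q$. Consequently,
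$$|\langle g^\pm,e^\pm-z^\pm\rangle|\le8\cdot5^\nu\sum_{\rm good}\omega_Qt_Q,\qquad\langle g^+-g^-,\theta\rangle=A\sum_{\rm good}\omega_Qt_Q .$$
Since $x^\pm=\pm\theta+e^\pm$, the choice of $A$ leads to
$$\sum_\pm\langle g^\pm,x^\pm-z^\pm\rangle\ge\sum_{\rm good}\omega_Qt_Q\ge\Lambda(S-\mathcal E).\tag{7}$$

On the other hand, $g^\pm=T(z^\pm)-T(x^\pm)+f^\pm-f^0$, and (3) implies that
$$\langle g^\pm,x^\pm-z^\pm\rangle\le\rho\|x^\pm-z^\pm\|^2+\|f^\pm-f^0\|\,\|x^\pm-z^\pm\|.$$
Here, $\|x^\pm\|\le A\sqrt S+\sqrt{\mathcal E}$ and $\|z^\pm\|^2\le3^\nu S+\mathcal E$. The left-hand side of (7) is therefore at most $C_1(1+\rho)(S+\mathcal E)$, where $C_1$ depends only on $\nu$. With $C_0=2C_1$, we get $2(S-\mathcal E)\le S+\mathcal E$. ∎

**Proposition 3.4.** *Let $1\le b\le M$ be an integer, $r>0$, and $\tau=4\sqrt r$. Assume that $r_R(\theta)\le r$ for all $\theta$ supported on at most $b$ cells with $\|\theta\|_{\rm cell}\le A\tau$. Then, there are $a_Q\ge0$ such that*
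$$\omega_Q(t)\le\Lambda\max(t,a_Q)\ \text{ for }0\le t\le\tau,\qquad\sum_Qa_Q^2\le Cr\,\frac Mb.$$

*Proof.* Let $a_Q=\max\{t\in[0,\tau]:\omega_Q(t)\ge\Lambda t\}$. Suppose that $a_Q=\tau$ for some $Q$. Then, a cell that maximizes $\omega_Q(\tau)$ satisfies (6) with radius $\tau$, and Lemma 3.3 gives $16r\le9r$, which is false. Hence, $a_Q<\tau$ and, by continuity, $\omega_Q(a_Q)=\Lambda a_Q$. This proves the first claim.

Call $Q$ *dominant* if $a_Q>0$ and $a_{Q'}\le2^{|Q'-Q|}a_Q$ for all $Q'$. By the first claim, a dominant cell satisfies (6) with $t_Q=a_Q$. We can split the dominant cells into at most $7^\nu\lceil M/b\rceil$ families, each with at most $b$ cells at mutual distance at least 7. Lemma 3.3 then gives
$$\sum_{\rm dominant}a_Q^2\le9r\,7^\nu\lceil M/b\rceil .$$
For any $Q$ with $a_Q>0$, let $Q^*$ maximize $2^{-|Q-Q'|}a_{Q'}$ over $Q'$. Then, $a_Q\le2^{-|Q-Q^*|}a_{Q^*}$, and $Q^*$ is dominant by the triangle inequality. The second claim follows because $\sum_{z\in\mathbb Z^\nu}4^{-\|z\|_\infty}<\infty$. ∎

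**Lemma 3.5.** *In the setting of Proposition 3.4, assume also that $R$ satisfies (5). For $\|x\|\le\tau$, we can write $T(x)-T(0)=\sum_Qq^Q$, where $q^Q$ is orthogonal to $\mathcal P$, is supported on the cells within distance 1 of $Q$, and*
$$\sum_Q\|q^Q\|^2\le C\Lambda^2r\,\frac Mb.$$

*Proof.* We pass from $0$ to $x$ by filling in one cell at a time. Let $q^Q$ be the increment of $T$ when $Q$ is filled in. Its support is as claimed by locality. Differentiating $R(u+tp)-R(u)=R(tp)-R(0)$ at $t=0$ shows that $\langle T(u),p\rangle$ does not depend on $u$. Hence, $q^Q\perp\mathcal P$.

Finally, $\|q^Q_{Q'}\|\le\omega_{Q'}(t_{Q'})$, where $t_{Q'}=\max_{|Q''-Q'|\le1}\|x_{Q''}\|\le\tau$. Proposition 3.4 yields
$$\sum_Q\|q^Q\|^2\le3^\nu\Lambda^2\sum_{Q'}(a_{Q'}^2+t_{Q'}^2)\le C\Lambda^2\bigl(rM/b+\tau^2\bigr),$$
and $\tau^2=16r\le16rM/b$. ∎

### 3.3 Low-Frequency Noise Survives

*Proof of Theorem 2.3 i).* For $1\le s\le d$, every estimator of an $s$-sparse vector in $\mathbb R^d$ under standard Gaussian noise has a worst-case risk of at least $cs\log(\mathrm ed/s)$; see [2]. With $s=\lfloor k/\kappa\rfloor$, this gives
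$$\mathrm{MSE}(\hat x)\ge c\,\varepsilon\log(\mathrm e/\varepsilon).\tag{8}$$
It remains to show that $\mathrm{MSE}(\hat x)\ge c(\ell K)^{-\nu}$ for
$$\ell=\bigl\lceil4\bigl((1+\rho)^2/\varepsilon\bigr)^{1/(2m)}\bigr\rceil .$$
If $\ell K>N$, then $(\ell K)^{-\nu}<1/d\le\varepsilon$, and (8) suffices. We thus assume that $\ell K\le N$ and that $r=4d\,\mathrm{MSE}(\hat x)$ is finite.

By (4), $r_R\le r/2$ on $\Theta_k$. We apply Lemma 3.2 and convolve $\bar R$ with a smooth, compactly supported probability density on $\mathbb R^d$. This preserves locality, weak convexity, and (5). If the support is small enough, then Lemma 3.1 shows that the resulting smooth function, again called $R$, satisfies $r_R(\theta)\le r$ for all $\theta\in\Theta_k$ with $\|\theta\|_{\rm cell}\le4A\sqrt r$. Every image supported on $b=\lfloor k/(\kappa K^\nu)\rfloor\ge1$ cells belongs to $\Theta_k$. Hence, Lemma 3.5 applies, with $M/b\le C/\varepsilon$.

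Fix $\phi\in C_c^\infty((0,1)^\nu)$ with $\phi=1$ on $[\frac14,\frac34]^\nu$. The grid contains $N_B\ge2^{-\nu}d(\ell K)^{-\nu}$ disjoint cubes of side $\ell K$. On each of them, we rescale, sample, and normalize $\phi$, which gives orthonormal vectors $\phi_1,\dots,\phi_{N_B}$.

By Taylor's formula, $\phi_j$ differs on the support of $q^Q$ from an element of $\mathcal P$ by at most $C(\ell K)^{-\nu/2}\ell^{-m}$ per pixel. Thus,
$$|\langle q^Q,\phi_j\rangle|\le C\ell^{-m-\nu/2}\|q^Q\|.$$
Each cube meets at most $C\ell^\nu$ of these supports, and each support meets at most $2^\nu$ cubes. For $\|x\|\le\tau$, the Cauchy–Schwarz inequality and the choice of $\ell$ give
$$\sum_j\langle T(x)-T(0),\phi_j\rangle^2\le C\ell^{-2m}\sum_Q\|q^Q\|^2\le C\ell^{-2m}\frac{(1+\rho)^2}{\varepsilon}\,r\le Cr.\tag{9}$$

By Markov's inequality, the event $\mathcal A=\{\delta_R(0,n)\le\tau\}$ has probability at least $15/16$. On $\mathcal A$, some $x$ satisfies $\|x\|\le\tau$ and $\|T(x)-n\|\le\tau$. By (9), the variables $\xi_j=\langle n-T(0),\phi_j\rangle$ then satisfy $\sum_j\xi_j^2\le Cr$.

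Each $\xi_j$ is Gaussian with unit variance, so that $\mathbb P(|\xi_j|<\frac12)\le0.4$ and $\mathbb E[\mathbf 1_{\mathcal A}\xi_j^2]\ge\frac18$. We conclude that $N_B\le Cr$, which is the required bound. ∎

## 4 Design of a Rate-Optimal Ridge Regularizer

### 4.1 A Multiscale Bound on the Noise

We use a discrete version of Alpert's multiwavelets [1]. For a dyadic cube $B\subset\Omega$, let $\mathcal P_B$ consist of the restrictions of $\mathcal P$ to $B$, extended by zero. If $B$ has side $2^j\ge2$, let $V_B$ be the orthogonal complement of $\mathcal P_B$ in the sum of the spaces $\mathcal P_{B'}$ of its children. Let $\Pi_B$ be the orthogonal projector onto $V_B$. For $1\le2^J\le N$, we have the orthogonal decomposition
$$\mathbb R^d=U_J\oplus\bigoplus_{j=1}^J\ \bigoplus_{B\text{ of side }2^j}V_B,\qquad U_J=\bigoplus_{B\text{ of side }2^J}\mathcal P_B,\tag{10}$$
where $\dim V_B\le C$ and $\dim U_J\le Cd\,2^{-J\nu}$. Let $L_B$ consist of the rows of $L$ whose stencil lies in $B$.

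**Lemma 4.1.** *If $B$ has side $s\ge2$, then $\|\Pi_Bv\|\le Cs^{m-\nu/2}\|L_Bv\|_1$ for all $v\in\mathbb R^d$.*

*Proof.* On any cube $B'$, the polynomials $p\in\mathcal P$ satisfy $\|p\|_{\ell_\infty(B')}\le C|B'|^{-1/2}\|p\|_{\ell_2(B')}$. This is trivial for bounded sides and follows from the convergence of Riemann sums for large ones. Hence, a unit vector in $V_B$ has entries of size at most $Cs^{-\nu/2}$, and
$$\|\Pi_Bv\|\le Cs^{-\nu/2}\|v-p\|_{\ell_1(B)}\qquad\text{for all }p\in\mathcal P.$$
Choose $p$ such that, for each $|\alpha|<m$, the difference $\mathrm D^\alpha(v-p)$ sums to zero over the stencils contained in $B$. This is a triangular system, which is solved by decreasing degree. A zero-mean function $w$ on a box with sides at most $s$ satisfies $\|w\|_1\le s\sum_l\|\mathrm D_lw\|_1$, as one sees by averaging along one axis at a time. Applying this $m$ times gives $\|v-p\|_{\ell_1(B)}\le Cs^m\|L_Bv\|_1$. ∎

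We set $\mu=\log(\mathrm e/\varepsilon)$. The next estimate combines Lemma 4.1 with the usual union bound of model selection [2].

**Lemma 4.2.** *There are constants $C_2,C_3$ with the following property. Let $1\le\ell\le\varepsilon^{-1/\nu}$ and $\lambda=C_2\ell^{m-\nu/2}$. Then, there is a random variable $Z$ with $\mathbb EZ\le Cd\,\ell^{-\nu}$ such that, for all $v\in\mathbb R^d$ and all sets $I$ of rows of $L$,*
$$\langle n,v\rangle\le\tfrac18\|v\|^2+\tfrac\lambda2\|(Lv)_{I^c}\|_1+C_3\mu|I|+Z.\tag{11}$$

*Proof.* We use (10) with $J=\lfloor\log_2\ell\rfloor\le C\mu$, which is allowed because $\varepsilon^{-1/\nu}\le N$. Call a cube of side $2^j$, $1\le j\le J$, *marked* if it contains the stencil of a row in $I$. The projector $\Pi^I$ onto the sum of the marked $V_B$ has rank at most $C\mu|I|$.

To a cube of side $2^j$, we assign the threshold $\zeta_B=2^{(J-j)/4}$. Since $m-\nu/2\ge\frac12$, Lemma 4.1 and a geometric sum over $j$ give
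$$\sum_{B\text{ unmarked}}\zeta_B\|\Pi_Bv\|\le\tfrac\lambda2\|(Lv)_{I^c}\|_1$$
for a suitable $C_2$. Let $Z_0=\|\Pi_{U_J}n\|^2+\sum_B(\|\Pi_Bn\|-\zeta_B)_+^2$. By the Cauchy–Schwarz inequality,
$$\langle n,v\rangle-\tfrac\lambda2\|(Lv)_{I^c}\|_1\le\|v\|\bigl(Z_0+\|\Pi^In\|^2\bigr)^{1/2}\le\tfrac18\|v\|^2+2Z_0+2\|\Pi^In\|^2.$$
Gaussian moment bounds give $\mathbb E(\|\Pi_Bn\|-\zeta_B)_+^2\le C\zeta_B^{-4(\nu+1)}$. As there are $d\,2^{-j\nu}$ cubes of side $2^j$, we obtain $\mathbb EZ_0\le Cd\,\ell^{-\nu}$.

Next, let $Z_1=\max_I\bigl(\|\Pi^In\|^2-\frac12C_3\mu|I|\bigr)$. We have that $\mathbb E\exp(\|\Pi^In\|^2/4)=2^{\operatorname{rank}(\Pi^I)/2}$, and $L$ has at most $\kappa d$ rows. For $C_3$ large enough, Jensen's inequality yields
$$\mathbb EZ_1\le4\log\sum_I\varepsilon^{|I|}\le4\kappa d\varepsilon\le4\kappa d\,\ell^{-\nu}.$$
The claim follows with $Z=2Z_0+2Z_1$. ∎

### 4.2 Profile Functions

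For $\rho>1$, we use a profile that rises steeply at the origin and then falls back to a low plateau. The steep slope removes the noise. An edge whose height lies within the resulting barrier can be moved onto the plateau by a small change of a few pixels. Unlike the profile learned in [8], this one is not quasi-convex.

*Proof of Theorem 2.3 ii).* We apply Lemma 4.2 with
$$\ell=\min\Bigl\{\bigl((1+\rho)^2/\varepsilon\bigr)^{1/(2m)},\ \varepsilon^{-1/\nu}\Bigr\}.$$
This choice ensures that
$$\ell^{-\nu}\le\Bigl(\frac\varepsilon{(1+\rho)^2}\Bigr)^{\frac\nu{2m}}+\varepsilon,\qquad\frac{k\lambda^2}{(1+\rho)^2}\le Cd\,\ell^{-\nu}.\tag{12}$$
It is thus enough to bound the risk by $C(d\ell^{-\nu}+k\mu)$.

We first use nonsmooth profiles and let $\hat x$ be any point at which (1) is within 1 of its infimum. For any $\theta'$ and $v=\hat x-\theta'$, we then have that
$$\tfrac12\|\hat x-\theta\|^2\le\tfrac12\|\theta'-\theta\|^2+R(\theta')-R(\hat x)+\langle n,v\rangle+1.\tag{13}$$

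**Case $\rho\le1$.** Take $\psi(t)=\lambda|t|$, $\theta'=\theta$, and $I=\operatorname{supp}L\theta$. Then,
$$R(\theta)-R(\hat x)+\lambda\|(Lv)_{I^c}\|_1\le\lambda\|(Lv)_I\|_1\le\tfrac18\|v\|^2+2\|L\|^2k\lambda^2.$$
Together with (11) and (13), this gives $\frac14\|v\|^2\le Ck\lambda^2+C_3\mu k+Z+1$. We conclude by (12).

**Case $\rho>1$.** Let $C_4\ge\max(1,\|L\|^2)$ be a constant, and set
$$\rho'=\rho/C_4,\qquad w=C_3\mu,\qquad a=2\max\bigl(\lambda/\rho',\sqrt{w/\rho'}\bigr).$$
We define
$$\psi(t)=\begin{cases}\dfrac wa|t|+\dfrac{\rho'}2|t|\,(a-|t|),&|t|\le a,\\[1ex] w,&|t|>a.\end{cases}$$
The left derivative at $a$ is $w/a-\rho'a/2\le0$, so that $\psi'$ jumps upward at each of the three kinks. Hence, $\psi$ is $\rho'$-weakly convex. As in [8], it follows from $\rho'\|L\|^2\le\rho$ that $R$ is $\rho$-weakly convex. Moreover,
$$\psi(t)\ge\tfrac\lambda2|t|\ \text{ for }|t|\le\tfrac a2,\qquad\psi(t)\ge w\ \text{ for }|t|\ge\tfrac a2.\tag{14}$$
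The second bound holds because $\psi$ is concave on $[0,a]$ and $\psi(a/2)=w/2+\rho'a^2/8\ge w$.

To construct $\theta'$, we select one pixel in the stencil of each row in $\operatorname{supp}L\theta$. Let $I_0$ be the set of rows that involve a selected pixel, so that $|I_0|\le\kappa k$. We visit the selected pixels in turn. Each is changed by at most $2\kappa a$ in such a way that all rows involving it have a response of magnitude at least $a$. This is possible because each of these at most $\kappa$ rows excludes an interval of length at most $2a$. The response of a row is final once its last selected pixel has been visited. Therefore, $|L\theta'|\ge a$ on $I_0$ and $L\theta'=0$ elsewhere, and
$$R(\theta')\le\kappa kw,\qquad\|\theta'-\theta\|^2\le4\kappa^2ka^2.$$

Let $I=I_0\cup\{j:|(L\hat x)_j|>a/2\}$. Outside of $I$, we have that $Lv=L\hat x$, and (14) gives
$$R(\hat x)\ge\tfrac\lambda2\|(Lv)_{I^c}\|_1+w(|I|-\kappa k).$$
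We insert these bounds and (11) into (13), and use $\|v\|^2\le2\|\hat x-\theta\|^2+2\|\theta'-\theta\|^2$. The result is
$$\tfrac14\|\hat x-\theta\|^2\le3\kappa^2ka^2+2\kappa kw+Z+1.$$
Since $a^2\le C(\lambda^2/(1+\rho)^2+\mu)$, we again conclude by (12).

**Spline Profiles.** In either case, we replace $\psi$ by its Schoenberg approximation
$$\tilde\psi(t)=\sum_{l\in\mathbb Z+1/2}\psi(l\Delta)\,\beta^2(t/\Delta-l),$$
where $\beta^2$ is the centered quadratic B-spline. This is an even, nonnegative quadratic spline with affine extensions. The values of $\tilde\psi''$ are second difference quotients of $\psi$, so that convexity and weak convexity are preserved. Since $\psi$ is Lipschitz, $\tilde\psi\to\psi$ uniformly as $\Delta\to0$. For small $\Delta$, the two regularizers differ by at most $\frac12$ everywhere. The new energy is coercive, and its global minimizers satisfy (13) for the original profile. ∎

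**Remark 4.3.** Locality cannot be dropped from Theorem 2.3 i). By Lemma 4.1, an image in $\Theta_k$ has at most $Ck\log(\mathrm ed)$ nonzero coefficients in an orthonormal basis adapted to (10) with $2^J=N$. On $s$-sparse vectors, soft thresholding has a risk of at most $(2\log d+1)(s+1)$ [6]. Hence, a convex ridge regularizer with filters as large as the image achieves $\mathrm{MSE}\le C\varepsilon\log^2(\mathrm ed)$.

## 5 Extension to Images with Bounded Contrast

Lemma 3.2 probes the regularizer at arbitrarily large inputs. We now show that the barrier for WCRR-NNs does not rely on this. Let $\nu=m=2$, let $K$ be odd, and consider
$$R(x)=\sum_{i\in\Omega}\sum_{j=1}^{N_C}\psi_j\bigl(\langle w_{j,i},x\rangle\bigr)\tag{15}$$
under the following assumptions.

- The profiles $\psi_j$ are continuously differentiable and 1-weakly convex. They need not be tame.
- The matrix $W$ with rows $w_{j,i}$ satisfies $\|W\|\le1$.
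- Each $w_{j,i}$ is supported in the $(K\times K)$ square centered at $i$. If this square lies in $\Omega$, then $w_{j,i}$ is the translate of a zero-mean kernel that depends only on $j$.

These assumptions cover the zero-padded architecture of [8].

**Theorem 5.1.** *There are $c_K,C_K>0$, which depend only on $K$, with the following property. If $C_K\le k\le c_Kd$ and $\hat x$ is a denoiser of (15), then some $\theta\in\Theta_k$ with $\|\theta\|_\infty\le C_K\sigma\varepsilon^{-5/4}$ satisfies*
$$\mathbb E\|\hat x(\theta+\sigma n)-\theta\|^2\ge c_K\sigma^2d\sqrt\varepsilon .$$

*Proof.* In this proof, constants may depend on $K$. Let $\ell=\lceil\varepsilon^{-1/4}\rceil$. By the choice of $c_K$, we may assume that $\ell$ is large. Then, $N\ge\varepsilon^{-1/2}\ge\ell$. Suppose that, for some $0<\eta\le1$, the risk is at most $\eta^2d/\ell^2$ at all images allowed in the statement. We show that $\eta\ge c$.

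**Bound on the Gradient.** Call a cell $Q$ *interior* if the $(7\times7)$ block of cells centered at $Q$ is present and untruncated. Let $Q^+$ be the union of the cells within distance 1 of $Q$. By shift invariance, all cells within distance 2 of an interior cell have the same oscillation $\omega$.

Since $\varepsilon$ is small, there are $b=\lfloor k/(\kappa K^2)\rfloor\ge1$ interior cells at mutual distance at least 7. Define $t>0$ by $bt^2=19\eta^2d/\ell^2$, so that $c\eta\ell\le t\le C\eta\ell$. If $\omega(t)\ge\Lambda t$, then Lemma 3.3 and (4) would give $bt^2\le18\eta^2d/\ell^2$. Hence, $\omega(t)\le Ct$. The test images used here have a contrast of at most $At\le C\varepsilon^{-1/4}$.

The functions $g_j(u)=\psi_j(u)+u^2/2-\psi_j(0)-\psi_j'(0)u$ are convex and nonnegative. So are the functions $G^Q(x)=\sum_{i\in Q}\sum_jg_j(\langle w_{j,i},x\rangle)$, which satisfy
$$\sum_QG^Q(x)=R(x)-R(0)-\langle T(0),x\rangle+\tfrac12\|Wx\|^2.\tag{16}$$
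For interior $Q$, the function $G^Q$ depends only on $x_{Q^+}$ and is invariant under the addition of constants. If $x$ is supported in $Q^+$ and $\|x\|\le t$, then (16) and $\omega(t)\le Ct$ imply that $0\le G^Q(x)\le Ct^2$. By convexity,
$$\|\nabla G^Q(x)\|\le Ct\quad\text{whenever $x_{Q^+}$ is within distance $t/2$ of a constant.}\tag{17}$$

**Choice of a Slope.** Let $\pi^l[i]=i_l$ and $\pi_s=s_1\pi^1+s_2\pi^2$. Choose a constant $c_1$ such that, for $\|s\|_\infty\le2c_1t$, the restriction of $\pi_s$ to $Q^+$ is within distance $t/4$ of a constant. As $\ell$ is large, $\eta\le c_1t$. The convex function $s\mapsto G^Q(\pi_s)$ is the same for all interior $Q$. By (17), its gradient is bounded by $Ct$ for $\|s\|_\infty\le2c_1t$.

For $l=1,2$, consider
$$\Gamma_l(s)=G^Q(\pi_s+\eta\pi^l)+G^Q(\pi_s-\eta\pi^l)-2G^Q(\pi_s)\ge0 .$$
The integral of $\Gamma_l$ over $s_l\in[-c_1t,c_1t]$ is at most $\eta^2$ times the oscillation of the $l$th partial derivative, hence at most $C\eta^2t$. By averaging, we can fix $s\in[-c_1t,c_1t]^2$ with $\Gamma_1(s)+\Gamma_2(s)\le C\eta^2$.

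For interior $Q$ and $\|e_{Q^+}\|\le t/4$, let $q^Q=\nabla G^Q(\pi_s+e)-\nabla G^Q(\pi_s)$. For any $u$, the tangent inequalities at $\pi_s+e$ and at $\pi_s$ give
$$G^Q(\pi_s+u)\ge G^Q(\pi_s)+\langle\nabla G^Q(\pi_s+e),u\rangle-\langle q^Q,e\rangle,$$
$$G^Q(\pi_s-u)\ge G^Q(\pi_s)-\langle\nabla G^Q(\pi_s),u\rangle .$$
Adding them with $u=\pm\eta\pi^l$ shows that $\eta|\langle q^Q,\pi^l\rangle|\le\Gamma_l(s)+\langle q^Q,e\rangle$. Together with (17), we obtain
$$\langle q^Q,\mathbf 1\rangle=0,\qquad|\langle q^Q,\pi^l\rangle|\le C\bigl(\eta+\ell\|e_{Q^+}\|\bigr),\qquad\|q^Q\|\le C\eta\ell.\tag{18}$$

**A Sawtooth Image.** We tile $\Omega$ by squares of side $P$, truncated at the boundary, where $P$ is the smallest multiple of $\ell$ above $C_5/\varepsilon$. On each tile, let $\theta$ be $\pi_s$ minus its value at the first pixel of the tile. Only the stencils that meet several tiles contribute to $L\theta$. Hence, $\|L\theta\|_0\le Cd/P\le k$ for a large enough constant $C_5$. In addition, $\|\theta\|_\infty\le CtP\le C\varepsilon^{-5/4}$.

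Let $e=\hat x(\theta+n)-\theta$ and $e'=(\mathrm I-W^TW)e$, so that $\|e'\|\le\|e\|$. By (16), the optimality condition reads
$$n-T(\theta)=e'+\sum_Q\bigl(\nabla G^Q(\theta+e)-\nabla G^Q(\theta)\bigr).\tag{19}$$
There are at least $d/(4\ell^2)$ disjoint $(\ell\times\ell)$ squares that each lie in one tile. One of them, $B$, satisfies $\mathbb E(\|e_B\|^2+\|e'_B\|^2)\le8\eta^2$. With probability at least $\frac12$, both norms are then at most $4\eta\le t/4$.

Let $\phi_B$ be the normalized bump of Section 3.3, rescaled to $B$. Its first and second derivatives are $O(\ell^{-2})$ and $O(\ell^{-3})$, respectively. For large $\ell$, every $Q$ for which $Q^+$ meets the support of $\phi_B$ is interior and has $Q^+\subset B$. Its term in (19) is therefore $q^Q$. On the above event, Taylor's formula and (18) give
$$|\langle q^Q,\phi_B\rangle|\le C\bigl(\eta\ell^{-2}+\ell^{-1}\|e_{Q^+}\|\bigr).$$
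There are at most $\ell^2$ such cells, and their norms $\|e_{Q^+}\|$ sum to at most $3\ell\|e_B\|$. By (19), we get $|\langle n-T(\theta),\phi_B\rangle|\le C\eta$ with probability at least $\frac12$. This variable is Gaussian with unit variance, so that $\eta\ge c$. ∎

For $K\ge3$, the order $\sqrt\varepsilon$ in Theorem 5.1 is attained by the convex regularizer of Section 4, after normalization of $L$.

## 6 Conclusion

For tame regularizers with a fixed receptive field and piecewise-polynomial images of order $m>\nu/2$, we have determined the optimal worst-case denoising rate as a function of the weak-convexity modulus. A ridge regularizer with finite-difference filters attains it. In this setting, additional channels, additional layers, and the passage from convexity to 1-weak convexity can improve only the constant. This is compatible with the gains measured in [8], since our bounds do not resolve constant factors. On piecewise-affine 2D images, the minimax rate requires $K^2(1+\rho)$ to be at least of order $\varepsilon^{-1/2}/\log(\mathrm e/\varepsilon)$.

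Two questions remain open. Our bounds differ by the factor $K^{-\nu}$, so the exact dependence on a growing receptive field is unknown. Further, the bounded-contrast result is limited to ridge models with $\nu=m=2$. Regularizers that adapt to the observation, or that are defined implicitly through a denoiser and are not local, fall outside of our analysis.
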